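\documentclass[oneside,11pt]{article}
\usepackage{times,amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{Pr}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\seeapp}[1]{\noindent\textbf{Proof:}\ \ See Appendix~\ref{#1}.\hfill$\Box$}

\begin{document}
\title{\huge Optimal Collision Coding for Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Coded random projections are usually compared by counting collisions, that is, by Hamming distance. A code tuned to one similarity level tends to be poor at others, and the similarity is not known in advance. We determine, up to an absolute constant factor, \textbf{all attainable variance curves}, for every alphabet size $q$ and with arbitrary dependence among the symbols. In particular, for constant relative accuracy over a range $e^L$ of squared distances, the optimal variance factor is $\Theta(L+L^2/(q+\ln^2L))$. For fixed $q$ we find the \textbf{exact leading term}, $\frac{q+2}{4(q-1)}(L/\ln L)^2$. A new code based on random probing attains it, and no code with independent symbols does. The same construction maps any $N$ points with this range of squared distances to $O(\epsilon^{-2}(L/\ln L)^2\ln N)$ bits, so that Hamming distances determine Euclidean distances to relative error $\epsilon$. For fixed $\epsilon$ this is optimal up to a factor $\ln L$, even among codes learned from the data. It lowers the exponent $2.303$ of Leroux and Rademacher to $2$, and shows that no smaller exponent is possible.
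\end{abstract}

\section{Introduction}

Many search and learning systems replace each data vector by a short string of symbols computed from random projections. Similarity is then estimated from the number of positions at which two strings agree. This count is an inner product of indicator vectors, so it can be used directly in linear classifiers.

Li, Mitzenmacher and Shrivastava~\cite{LMS} compared several such codes by the variance of the resulting estimator. They considered signs~\cite{Charikar}, uniform bins with a random offset~\cite{DIIM}, uniform bins without the offset, and a 2-bit code. They found that narrow bins suit very similar pairs while wide bins suit dissimilar pairs, and they recommended the 2-bit code as a compromise. This leaves the underlying design problem open. How accurate can one code be at all similarity levels at once, and how many bits should each symbol have? We answer these questions for the class of all codes.

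Let $u,v\in\mathbb{R}^D$ be unit vectors with similarity $\rho=\langle u,v\rangle\in[0,1)$. Let $\mathbf{R}\in\mathbb{R}^{D\times n}$ have independent $N(0,1)$ entries, and put $x=u\mathbf{R}$, $y=v\mathbf{R}$. The pairs $(x_i,y_i)$ are independent standard bivariate normal with correlation $\rho$. We measure similarity by the \textbf{scale}
\begin{align}\label{eqn_scale}
s=\ln\frac{1}{1-\rho},\qquad\text{so that}\qquad d=\|u-v\|^2=2e^{-s}.
\end{align}
An additive error in $s$ is a relative error in $d$.

\subsection{Coding Schemes and Their Variance}

A \textbf{coding scheme} of length $k$ over $q\ge2$ symbols is any measurable map $(x,\omega)\mapsto h(x,\omega)\in\{0,\dots,q-1\}^k$. The random seed $\omega$ is independent of $\mathbf{R}$ and shared by all vectors. The number $n$ of projections is finite but unrestricted, and every symbol may depend on all of them. Let $H$ be the Hamming distance between $h(x,\omega)$ and $h(y,\omega)$, so that there are $k-H$ collisions. Define
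\begin{align}
\psi(s)=\E H,\qquad \sigma^2(s)=\Var(H),\qquad a(s)=\frac{|\psi'(s)|}{\sigma(s)},
\end{align}
with $a(s)=0$ if $\psi'(s)=0$. We call $a(s)$ the \textbf{precision} at scale $s$. The affine function of $H$ that is locally unbiased for $s$ has variance exactly $1/a(s)^2$. The variance factor used in~\cite{LMS} is
\begin{align}
V(\rho)=\frac{k\,\Var(H)}{(\partial\,\E H/\partial\rho)^2}=(1-\rho)^2\frac{k}{a(s)^2}.
\end{align}
Concatenating $r$ independent copies of a scheme multiplies $a$ by $\sqrt r$ and leaves $V$ unchanged. Inverting the mean collision count then estimates $\rho$ with asymptotic variance $V(\rho)/(rk)$, as $r\to\infty$.

For an integer $L\ge2$, the best relative variance factor over $L$ scales is
\begin{align}
W_q(L)=\inf_{\text{schemes}}\ \sup_{0\le\rho\le1-e^{-L}}\frac{V(\rho)}{(1-\rho)^2}.
\end{align}
By the formulas in~\cite{LMS}, the supremum is of order $e^{L/2}$ for signs. It is of order $e^{L/4}$ for the scheme of~\cite{DIIM} with its best bin width.

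\subsection{Main Results}

Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute throughout.
\begin{enumerate}
\item Prescribe any target precision on each unit interval of scales. An explicit condition gives the shortest code meeting these targets, up to a constant factor, for every $q$ (Theorem~\ref{thm_region}).
\item $W_q(L)=\Theta(L+L^2/(q+\ln^2L))$, and $W_q(L)\sim\frac{q+2}{4(q-1)}(L/\ln L)^2$ for fixed $q$ (Theorem~\ref{thm_W}). Thus 1-bit and 2-bit symbols need asymptotically the same storage, and any larger constant number of bits needs more. The least storage, up to a constant factor, is obtained with about $\log_2L$ bits per symbol.
\item For $N$ points, $O(\epsilon^{-2}(L/\ln L)^2\ln N)$ bits suffice to read all distances from Hamming distances with relative error $\epsilon$. Nearly as many are needed, even to rank the neighbors of each point with a data-dependent code (Theorem~\ref{thm_points}).
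\end{enumerate}

\subsection{Comparisons with Prior Work}

The closest result is due to Leroux and Rademacher~\cite{LR}. By composing sign projections, they obtain binary codes of length $O(\epsilon^{-2}L^{2.303}\ln N)$ whose Hamming distances give relative error $\epsilon$, provided $\epsilon<1-|\rho|$ for all pairs. They ask whether a variation of their technique can lower the power of $L$. Our bound needs no such condition on $\epsilon$, and it identifies the best power for codes compared by Hamming distance.

Boufounos, Rane and Mansour~\cite{BRM} design embeddings that represent different ranges of distances with different precision. Theorem~\ref{thm_region} says which of these trade-offs are possible for collision counts. For additive error, Yi, Caramanis and Price~\cite{YCP} prove nearly tight bounds, and we follow them in using Alon's rank bound~\cite{Alon} against data-dependent codes. If the decoder may inspect separate parts of the code, then one block per scale gives length linear in $L$~\cite{KOR}, and this dependence is necessary for data-independent sketches~\cite{MWY}. Our lower bounds therefore measure the cost of using a single collision count.

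Several ingredients come from earlier work. The Brownian representation in Section~\ref{sec_lower} is used for noise stability by Eldan~\cite{Eldan}. We combine it with the level-one inequality (see~\cite{Talagrand}) and a second-moment argument of Welch type~\cite{Welch}. Reducing a hash value to a few bits is standard~\cite{Charikar,LK}. Writing many hash values into one shared array is the idea of the odd sketch of Mitzenmacher, Pagh and Pham~\cite{MPP}; our code resolves conflicts by probing instead of by parity. Geometric weights across scales are familiar from Assouad's embedding~\cite{Assouad}.

\subsection{Organization}

Section~\ref{sec_lower} gives two inequalities that every scheme obeys. Section~\ref{sec_codes} describes two codes, and Section~\ref{sec_region} shows that together they match the inequalities. Section~\ref{sec_bits} treats constant relative accuracy and the number of bits per symbol. Section~\ref{sec_points} treats finite datasets. Sections~\ref{sec_future} and~\ref{sec_conclusion} list open problems and conclude. The longer proofs are in the appendices.

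\section{Two Constraints on Every Coding Scheme}\label{sec_lower}

Write
\[
c_q=\frac{q+2}{4(q-1)}\in\left(\tfrac14,1\right].
\]
This constant arises from the covariance matrix of a single random symbol.

\begin{lemma}\label{lem_cov}
Let $\mu$ be a probability vector on $q$ symbols, $\Sigma=\mathrm{diag}(\mu)-\mu\mu^T$, and $\tau=\mathrm{tr}\,\Sigma=1-\|\mu\|^2$. Then
\[
\|\Sigma\|_F^2\ge\tau^2/q\qquad\text{and}\qquad\|\Sigma\|_F^2\ge c_q\,\tau^2(1-\tau)^2.
\]
\end{lemma}
\noindent\textbf{Proof:}\ \ The first bound is Cauchy--Schwarz on the diagonal. For the second, let $\mu_0$ be the largest entry. We have $\Sigma_{00}=\mu_0(1-\mu_0)$. For $c\neq0$, each of $|\Sigma_{0c}|$, $|\Sigma_{c0}|$, $\Sigma_{cc}$ is at least $\mu_0\mu_c$. Hence
\[
\|\Sigma\|_F^2\ge\mu_0^2\Big[(1-\mu_0)^2+3\sum_{c\ne0}\mu_c^2\Big]\ge4c_q\,\mu_0^2(1-\mu_0)^2.
\]
Finally, $\mu_0\ge\|\mu\|^2=1-\tau$ and $\tau\le1-\mu_0^2\le2(1-\mu_0)$.\hfill$\Box$

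\begin{theorem}\label{thm_lower}
For every coding scheme, $\psi$ is nonincreasing and continuously differentiable. For all $s\ge0$,
\begin{align}\label{eqn_A}
\int_s^\infty a(t)^2\,dt\le28\,\psi(s).
\end{align}
If $\psi(s)>0$, then for every $0<\delta<1$,
\begin{align}\label{eqn_B}
\int_0^sa(t)\,dt\le\frac{\sqrt{k/c_q}}{1-\delta}\,\ln\frac{k}{\psi(s)}+2\sqrt{\frac{qk}{\delta}}.
\end{align}
\end{theorem}
\seeapp{app_lower}\\

The two inequalities pull in opposite directions. By (\ref{eqn_A}), precision for closer pairs forces many symbols to differ at scale $s$. These symbols add noise for all more distant pairs, and (\ref{eqn_B}) limits the precision that remains there.

\section{Coding with Many Bin Widths}\label{sec_codes}

Choose real \textbf{levels} $t_1,\dots,t_M$, and quantize the $i$-th projection as in~\cite{DIIM}:
\[
z_i(u)=\lfloor x_i/w_i+U_i\rfloor,\qquad w_i=\sqrt2\,e^{-t_i/2},\qquad U_i\sim\mathrm{uniform}(0,1)\ \text{ i.i.d.}
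\]
Because of the offsets, this section applies to arbitrary distinct vectors $u,v$, with $s\in\mathbb{R}$ defined by $\|u-v\|^2=2e^{-s}$. The indicators $\xi_i=1\{z_i(u)\ne z_i(v)\}$ are independent, with means $p_i=p(s-t_i)$, where
\[
p(t)=\E\min\{1,e^{-t/2}|Z|\},\qquad Z\sim N(0,1).
\]
The function $\kappa=-p'$ is a probability density on $\mathbb{R}$. Put
\[
T=\sum_i\xi_i,\qquad G(s)=\sum_i\kappa(s-t_i),\qquad S(s)=\#\{i:t_i>s\}.
\]
Here $G$ is the rate at which $\E T$ decreases, and $S$ counts the bins narrower than $\|u-v\|$.

\begin{lemma}\label{lem_bins}
For all $t$, $\frac18e^{-|t|/2}\le\kappa(t)\le e^{-|t|/2}$, $p(t)\le e^{-t/2}$, and $1-p(t)\le e^{t/2}$. In particular,
\[
\Var(T)\le\sum_{t_i\le s}p_i+\sum_{t_i>s}(1-p_i)\le8G(s).
\]
\end{lemma}
\noindent\textbf{Proof:}\ \ With $r=e^{-t/2}$, differentiation gives $\kappa(t)=\frac{r}{\sqrt{2\pi}}(1-e^{-1/(2r^2)})$. Use $\frac{z}{1+z}\le1-e^{-z}\le\min\{1,z\}$ and $3\sqrt{2\pi}<8$. Also $p\le r\,\E|Z|\le r$ and $1-p\le\Prb(|Z|<1/r)\le1/r$.\hfill$\Box$\\

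We use two ways of turning the integers $z_i$ into symbols.\\

\noindent\textbf{The hashed code} has length $M$. Its $i$-th symbol is the image of $z_i$ under an independent uniformly random function from $\mathbb{Z}$ to the alphabet. The symbols differ independently, with probabilities $(1-1/q)p_i$. Each mismatch indicator has variance at most $\min\{p_i,\,1-p_i+1/q\}$, so by Lemma~\ref{lem_bins},
\begin{align}\label{eqn_hashed}
-\psi'(s)\ge G(s)/2,\qquad\sigma^2(s)\le8G(s)+S(s)/q.
\end{align}

\noindent\textbf{The probing code} is a bit array of length $k\ge4M$, initially zero. The seed assigns to each pair $(i,z)$ its own infinite sequence of independent uniform positions. For $i=1,\dots,M$ in turn, the \emph{item} $(i,z_i(u))$ follows its sequence until it meets a zero, and sets that bit to one.

\begin{lemma}\label{lem_probe}
Let $\gamma=1-2M/k\ge\frac12$. The probing code satisfies
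\begin{align}\label{eqn_probe}
-\psi'(s)\ge2\gamma^2G(s),\qquad\sigma(s)\le12\sqrt{G(s)}+\frac{2S(s)}{\gamma\sqrt k}.
\end{align}
\end{lemma}
\seeapp{app_probe}\\

The $S$ narrow bins contribute variance $S/q$ in (\ref{eqn_hashed}), but only $O(S^2/k)$ in (\ref{eqn_probe}). In a sparsely filled array, a mismatched item almost always adds exactly $2$ to the Hamming distance.

\section{The Attainable Variance Curves}\label{sec_region}

\begin{theorem}\label{thm_region}
Let $q\ge2$, and let $a_0,\dots,a_{L-1}\in\{0\}\cup[1,\infty)$ be not all zero. Let $k^*$ be the least length of a coding scheme over $q$ symbols with $a(s)\ge a_j$ for all $j$ and all $s\in[j,j+1]$. Let $K$ be the least positive number such that
\begin{align}\label{eqn_K}
\sum_{j\ge r}a_j^2\ \le\ K\exp\Big\{-\Big(\frac1{\sqrt K}\sum_{j<r}a_j-\sqrt q\Big)_+\Big\}\qquad\text{for }r=0,\dots,L-1,
\end{align}
where $z_+=\max\{z,0\}$. Then $K/28\le k^*\le CK$ for an absolute constant $C$.
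\end{theorem}
\seeapp{app_region}\\

The right side of (\ref{eqn_K}) is continuous and increasing in $K$, so $K$ can be found by bisection. No relation between neighboring targets is assumed. The matching scheme is explicit. It uses the hashed code for the wide bins and the probing code for the narrow ones. In particular, quantizing several projections jointly can save at most a constant factor over this scheme.

\section{Constant Relative Accuracy and the Number of Bits per Symbol}\label{sec_bits}

\begin{theorem}\label{thm_W}
For all $q\ge2$ and $L\ge2$,
\begin{align}\label{eqn_order}
W_q(L)=\Theta\left(L+\frac{L^2}{q+\ln^2L}\right).
\end{align}
As $L\to\infty$ with $q$ fixed, or more generally with $q=o(\ln^2L)$,
\begin{align}\label{eqn_sharp}
W_q(L)=(1+o(1))\,\frac{q+2}{4(q-1)}\left(\frac{L}{\ln L}\right)^2.
\end{align}
\end{theorem}
\seeapp{app_W}\\

\noindent\textbf{Is one bit enough?} With $b$-bit symbols, the storage for a given accuracy is proportional to $b\,W_{2^b}(L)$. For fixed $b$, its leading constant is $b\,c_{2^b}$:
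\begin{center}
\begin{tabular}{c|ccccc}
$b$&1&2&3&4&$\ge5$\\\hline
$b\,c_{2^b}$&1&1&$15/14$&$6/5$&$>b/4$
\end{tabular}
\end{center}
It was observed in~\cite{LMS} that two particular 1-bit and 2-bit codes perform similarly per stored bit. For optimal codes over many scales, the tie is exact to leading order. Symbols that grow with $L$ do much better. By (\ref{eqn_order}), $\min_b b\,W_{2^b}(L)=\Theta(L\ln L)$, and $b=\lceil\log_2L\rceil$ attains this order.\\

\noindent\textbf{Is dependence among the symbols needed?} The codes in~\cite{Charikar,DIIM,LMS} repeat one random hash function independently. The next result shows what this costs.

\begin{theorem}\label{thm_indep}
Suppose each symbol is computed from its own projections and its own seed, and let $W=\sup_{0\le s\le L}k/a(s)^2$. Then $W\ge L^2/(4q)$. If the symbols are independent copies of one hash function, then $W\ge L^2/\pi^2$ for every $q$.
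\end{theorem}
\noindent\textbf{Proof:}\ \ We have $L\sqrt{k/W}\le\int_0^La$. By the representation in Appendix~\ref{app_lower}, symbol $i$ collides with probability $P_i=\E\|\mu_i\|^2\ge1/q$. So $\sigma^2=\sum_iP_i(1-P_i)\ge\psi/q$. Since $\psi$ is monotone, $\int_0^La\le\int_0^k\sqrt{q/\psi}\,d\psi=2\sqrt{qk}$. In the second case, $\int_0^La\le\sqrt k\int_0^1dP/\sqrt{P(1-P)}=\pi\sqrt k$.\hfill$\Box$\\

For fixed $q$, independence thus loses a factor of order $\ln^2L$. For $q\ge L$, repeating one hash function loses at least a factor of order $L$.

\section{Binary Codes for Near Neighbor Ranking}\label{sec_points}

We now ask for a guarantee on all pairs of a dataset. Let $\mathcal X$ be a set of at most $N$ points in Euclidean space, with all squared distances between distinct points in $[2e^{-L},2]$. After rescaling, this covers every set of aspect ratio at most $e^{L/2}$. A map from $\mathcal X$ to $\{0,1\}^k$ \textbf{ranks with accuracy $\epsilon$} if, for all distinct $u,v,v'\in\mathcal X$,
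\[
\|u-v'\|^2\ge e^\epsilon\|u-v\|^2\quad\Longrightarrow\quad H(u,v')>H(u,v).
\]

\begin{theorem}\label{thm_points}
Let $L\ge2$, $N\ge3$ and $0<\epsilon\le0.1$.
\begin{enumerate}
\item[(i)] There are a probing code of length $O(\epsilon^{-2}(L/\ln L)^2\ln N)$ and a nondecreasing function $\hat d$, both depending only on $L,N,\epsilon$, with the following property. For every $\mathcal X$, with probability at least $1-1/N$, all distinct $u,v\in\mathcal X$ satisfy
\[
e^{-\epsilon/2}\|u-v\|^2<\hat d(H(u,v))<e^{\epsilon/2}\|u-v\|^2.
\]
On this event the code ranks with accuracy $\epsilon$.
\item[(ii)] There are absolute constants $c,\Lambda_0>0$ such that the following holds whenever $L/\epsilon\ge\Lambda_0$ and $N\ge(L/\epsilon)^4$. For some $\mathcal X$, every map that ranks with accuracy $\epsilon$ has
\[
k\ge c\,\frac{L^2\ln N}{\epsilon^2\ln^3(L/\epsilon)}.
\]
\end{enumerate}
\end{theorem}
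\seeapp{app_points}\\

The map in (ii) may be chosen with full knowledge of $\mathcal X$. For fixed $\epsilon$, the two bounds differ by a factor $O(\ln L)$.

\section{Future Work}\label{sec_future}

We have not closed the gap in Theorem~\ref{thm_points}. For fixed $\epsilon$, it comes from the logarithm in Alon's bound for nearly orthogonal vectors, and any improvement of that bound carries over. The leading constant of $W_q(L)$ for large alphabets is also open. Our constructions assume fully random hash functions, and we have neither optimized the constant in Theorem~\ref{thm_region} nor tested the codes on data.

\section{Conclusion}\label{sec_conclusion}

The conflict between high and low similarities found in~\cite{LMS} affects every code that is read by counting collisions. Up to a constant factor, it is described completely by the two inequalities of Theorem~\ref{thm_lower}. Scalar quantizers of many widths, stored by hashing and probing, meet these inequalities for every target variance curve and every alphabet.

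\appendix

\section{Proof of Theorem~\ref{thm_lower}}\label{app_lower}

\noindent\textbf{Mean and slope.} Let $B,B'$ be independent standard Brownian motions in $\mathbb{R}^n$, independent of $\omega$. Realize the projections as $x=B_1$ and $y=B_\rho+B'_{1-\rho}$. Let $\mathcal F_\rho$ be generated by $\omega$ and by $B$ up to time $\rho$. Given $\mathcal F_\rho$, the vectors $x,y$ are independent and identically distributed.

For a position $i$ and a symbol $c$, let
\[
F_{ic}(\rho,z)=\Prb_Z\big(h_i(z+\sqrt{1-\rho}\,Z,\omega)=c\big),\qquad\mu_{ic}=F_{ic}(\rho,B_\rho),
\]
where $Z\sim N(0,I_n)$. For $\rho<1$ the function $F_{ic}$ is smooth, and $\mu_{ic}$ is a martingale in $\rho$ with $d\mu_{ic}=\nabla F_{ic}\cdot dB$. Since $ds=d\rho/(1-\rho)$, its quadratic variation is $g_{ic}\,ds$, where
\[
g_{ic}=(1-\rho)\|\nabla F_{ic}(\rho,B_\rho)\|^2=\big\|\E_Z\big[Z\,1\{h_i(B_\rho+\sqrt{1-\rho}\,Z,\omega)=c\}\big]\big\|^2\le1.
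\]
Conditional independence gives
\begin{align}\label{eqn_mean}
\psi(s)=\sum_{i,c}\E\,\mu_{ic}(1-\mu_{ic}),\qquad-\psi'(s)=\sum_{i,c}\E\,g_{ic}.
\end{align}
The last sum is nonnegative, and it is continuous in $s$ by bounded convergence.\\

\noindent\textbf{Variance.} Expand each symbol into an indicator vector of length $q$. Write the two expanded codewords as $\mu+X$ and $\mu+Y$, where $\mu=(\mu_{ic})$. Then
\[
k-H=\|\mu\|^2+\langle\mu,X\rangle+\langle\mu,Y\rangle+\langle X,Y\rangle.
\]
Given $\mathcal F_\rho$, the last three terms are uncorrelated. The last has variance $\|\Sigma\|_F^2$, where $\Sigma$ is the conditional covariance matrix of $X$. With $\mu_i=(\mu_{ic})_c$, the diagonal blocks of $\Sigma$ are $\Sigma_i=\mathrm{diag}(\mu_i)-\mu_i\mu_i^T$. So, whatever the dependence among the symbols,
\begin{align}\label{eqn_var}
\sigma^2(s)\ge\sum_i\E\|\Sigma_i\|_F^2\ge\sum_{i,c}\E\,\mu_{ic}^2(1-\mu_{ic})^2.
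\end{align}

\noindent\textbf{Proof of (\ref{eqn_A}).} Given $\omega$, either $\mu_{ic}$ is identically $0$ or identically $1$, or it lies in $(0,1)$ for all $\rho<1$. In the constant cases $g_{ic}=0$, and we omit these terms.

Let $\mathcal E$ be an event of probability $m>0$ and $e$ a unit vector. Jensen's inequality gives $\exp(t\,\E[\langle e,Z\rangle\mid\mathcal E])\le e^{t^2/2}/m$ for all $t$. Hence $\|\E[Z1_{\mathcal E}]\|^2\le2m^2\ln(1/m)$. Applying this to the less likely of an event and its complement, we get
\[
g_{ic}\le\mu_{ic}^2(1-\mu_{ic})^2\,\ell(\mu_{ic}),\qquad\ell(m)=8\ln\frac1{\min\{m,1-m\}}.
\]
Thus $g_{ic}\le\mu_{ic}(1-\mu_{ic})\sqrt{\ell(\mu_{ic})g_{ic}}$. By (\ref{eqn_mean}), (\ref{eqn_var}) and Cauchy--Schwarz,
\begin{align}\label{eqn_a2}
a(s)^2\le\sum_{i,c}\E\,\ell(\mu_{ic})g_{ic}.
\end{align}
Define
\[
\Gamma(m)=2\int_0^1(\min\{m,z\}-mz)\,\ell(z)\,dz.
\]
Then $\Gamma''=-2\ell$ on $(0,1)$. Since $0\le\min\{m,z\}-mz\le m(1-m)$ and $2\int_0^1\ell=16(1+\ln2)<28$, we have $0\le\Gamma(m)\le28\,m(1-m)$.

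Index the processes by scale. By It\^o's formula,
\[
\Gamma(\mu_{ic}(t))+\int_s^t\ell(\mu_{ic}(r))\,g_{ic}(r)\,dr,\qquad t\ge s,
\]
is a nonnegative local martingale, and hence a supermartingale. Therefore the expected integral up to $t=\infty$ is at most $28\,\E\,\mu_{ic}(s)(1-\mu_{ic}(s))$. Summing over $i,c$ and using (\ref{eqn_mean}) and (\ref{eqn_a2}) proves (\ref{eqn_A}).\\

\noindent\textbf{Proof of (\ref{eqn_B}).} Let $\tau_i=\mathrm{tr}\,\Sigma_i$. Split $\psi=\sum_i\E\tau_i$ as $\psi_1+\psi_2$, where $\psi_1=\sum_i\E\,\tau_i1\{\tau_i\le\delta\}$. By (\ref{eqn_var}), Lemma~\ref{lem_cov} and Cauchy--Schwarz,
\[
\sigma^2\ge c_q(1-\delta)^2\psi_1^2/k\qquad\text{and}\qquad\sigma^2\ge\delta\psi_2/q.
\]
Since $\psi\le\psi_1+\sqrt{\psi\psi_2}$, wherever $\psi>0$ we obtain
\[
\frac1\sigma\le\frac{\sqrt{k/c_q}}{(1-\delta)\psi}+\sqrt{\frac{q}{\delta\psi}}.
\]
Multiply by $-\psi'$, integrate over $[0,s]$, and use $\psi(0)\le k$.

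\section{Proof of Lemma~\ref{lem_probe}}\label{app_probe}

\noindent\textbf{A Markov chain.} Let $A_i,B_i$ be the positions occupied for $u$ and for $v$ after $i$ steps, and let $\Delta_i=|A_i\setminus B_i|$. Both sets have size $i$, so $H=2\Delta_M$. Consider step $i$, with $\Delta=\Delta_{i-1}\le i-1$. Each array has $\nu=k-i+1>3M$ free positions, and $\nu-\Delta$ positions are free in both.

If $\xi_i=1$, the two items choose independent uniform free positions. The chain moves up by one, or down by one, with respective probabilities
\[
\alpha_1(\Delta)=\frac{(\nu-\Delta)(\nu-\Delta-1)}{\nu^2},\qquad\beta_1(\Delta)=\frac{\Delta^2}{\nu^2}.
\]

If $\xi_i=0$, the items follow the same sequence. Its first entry outside $A_{i-1}\cap B_{i-1}$ is uniform on $\nu+\Delta$ positions. If that position is free in both arrays, $\Delta$ does not change. Otherwise one item takes it, and the other goes on to a uniform free position of its own array. Then $\Delta$ decreases if this second position is occupied in the opposite array, and is unchanged if not. So
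\[
\alpha_0(\Delta)=0,\qquad\beta_0(\Delta)=\frac{2\Delta}{\nu+\Delta}\cdot\frac{\Delta}{\nu}\ge\beta_1(\Delta).
\]

Let $Q_0,Q_1$ be the two transition operators, and write $\nabla f(\Delta)=f(\Delta+1)-f(\Delta)$. For either operator and $0\le\Delta\le i-2$,
\[
\nabla Qf(\Delta)=[1-\alpha(\Delta)-\beta(\Delta+1)]\nabla f(\Delta)+\alpha(\Delta+1)\nabla f(\Delta+1)+\beta(\Delta)\nabla f(\Delta-1),
\]
where the last term is absent at $\Delta=0$. The coefficients are nonnegative. For $Q_1$ this follows from $\alpha_1(\Delta)\le1-(\Delta+1)/\nu$ and $\beta_1(\Delta+1)\le(\Delta+1)/\nu$. For $Q_1$ their sum is $(1-1/\nu)^2$. For $Q_0$ their sum lies between $(1-1/\nu)^2$ and $1$, because $0\le\beta_0'\le3/(2\nu)$ on $[0,\nu]$. In particular, both operators preserve nondecreasing functions, and for such functions
\begin{align}\label{eqn_mono}
Q_1f(\Delta)-Q_0f(\Delta)\ge\alpha_1(\Delta)\nabla f(\Delta)\ge0.
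\end{align}

Let $f_i(\Delta)$ be the expected value of $\Delta_M$ when the chain is started from $\Delta_i=\Delta$. Then $f_M(\Delta)=\Delta$ and $f_{i-1}=(p_iQ_1+(1-p_i)Q_0)f_i$. The factors $1-1/\nu$ telescope, and backward induction gives
\begin{align}\label{eqn_lip}
(1-M/k)^2\le\nabla f_i\le1.
\end{align}

\noindent\textbf{Slope.} The mean $\E\Delta_M$ is multilinear in $p_1,\dots,p_M$. By (\ref{eqn_mono}), (\ref{eqn_lip}) and $\alpha_1\ge(1-\frac{M}{k-M})^2$,
\begin{align}\label{eqn_infl}
\frac{\partial\,\E\Delta_M}{\partial p_i}=\E\,(Q_1f_i-Q_0f_i)(\Delta_{i-1})\ge\gamma^2.
\end{align}
Since $dp_i/ds=-\kappa(s-t_i)$, we get $-\psi'\ge2\gamma^2G$.\\

\noindent\textbf{Variance.} Write $\Delta_i=\Delta_{i-1}+\xi_i-\zeta_i$, so that $\zeta_i\in\{0,1,2\}$ and $\Delta_i\le T_i:=\xi_1+\dots+\xi_i$. Let $\mathcal G_i$ be the history of the first $i$ steps. The transition probabilities give
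\begin{align}\label{eqn_zeta}
\E[\zeta_i^2\mid\mathcal G_{i-1},\xi_i]\le\xi_i\,\frac{2T_{i-1}+1}{k-M}+\frac{2T_{i-1}^2}{(k-M)^2}.
\end{align}
Because $\sum_i\xi_i(2T_{i-1}+1)=T^2$, it follows that
\[
\sum_i\E\zeta_i^2\le\frac{k+M}{(k-M)^2}\,\E T^2\le\frac{\E T^2}{\gamma^2k}.
\]
Now $T\le S+T'$, where $T'=\sum_{t_i\le s}\xi_i$. By Lemma~\ref{lem_bins}, $\E T'^2\le M\,\E T'\le8MG$. As $\sqrt{M/k}\le\gamma$,
\begin{align}\label{eqn_zetasum}
\Big(\sum_i\E\zeta_i^2\Big)^{1/2}\le\frac{S}{\gamma\sqrt k}+\sqrt{8G}.
\end{align}

The martingale $f_i(\Delta_i)$ runs from $\E\Delta_M$ to $\Delta_M$. By (\ref{eqn_lip}) each $f_i$ is 1-Lipschitz. So the increments are at most $2$ in absolute value, and
\begin{align}\label{eqn_condvar}
\Var(f_i(\Delta_i)\mid\mathcal G_{i-1})\le\Var(\Delta_i\mid\mathcal G_{i-1})\le\E[(\xi_i-p_i-\zeta_i)^2\mid\mathcal G_{i-1}].
\end{align}
Summing over $i$ and using Minkowski's inequality, we bound the standard deviation:
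\begin{align}\label{eqn_sd}
\sd(\Delta_M)\le\sd(T)+\Big(\sum_i\E\zeta_i^2\Big)^{1/2}\le6\sqrt G+\frac{S}{\gamma\sqrt k}.
\end{align}
This proves the lemma. Applied to the first $i$ items, the argument gives the same final bound for every $\sd(\Delta_i)$.

\section{Proof of Theorem~\ref{thm_region}}\label{app_region}

\noindent\textbf{Lower bound.} Suppose a scheme of length $k$ meets the targets. Fix $r$ with $\sum_{j\ge r}a_j^2>0$. By (\ref{eqn_A}), $\sum_{j\ge r}a_j^2\le28\psi(r)$. By (\ref{eqn_B}) with $\delta=\frac12$, and since $\psi(r)\le k$,
\[
\sum_{j<r}a_j\le4\sqrt k\,\ln\frac k{\psi(r)}+\sqrt{8qk}\le\sqrt{28k}\,\Big(\ln\frac k{\psi(r)}+\sqrt q\Big).
\]
These facts show that (\ref{eqn_K}) holds with $28k$ in place of $K$. So $K\le28k$.\\

\noindent\textbf{Construction.} The case $r=0$ of (\ref{eqn_K}) gives $K\ge\sum_ja_j^2\ge1$. Put $A_r=K^{-1/2}\sum_{j<r}a_j$, so that $A_{r+1}\le A_r+1$. Let $r_0$ be the least $r\le L$ with $A_r\ge2\sqrt q$, or $r_0=L$ if there is none. Then $A_{r_0}\le3\sqrt q$. We place $m_j$ quantizers at level $j$.

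For $j<r_0$, take $m_j=\lceil a_j^2+a_j\sqrt{K/q}\,\rceil$, and store these quantizers in a hashed code. Since $a_j=0$ or $a_j\ge1$, rounding adds at most $a_j^2$. The length of this code is therefore
\[
M_1\le2K+KA_{r_0}/\sqrt q\le5K.
\]

For $j=L-1,\dots,r_0$, starting from $R_L=0$, take
\[
m_j=\Big\lceil a_j^2+\frac{a_jR_{j+1}}{2\sqrt K}\Big\rceil,\qquad R_j=m_j+R_{j+1}.
\]
Then $R_j\le2a_j^2+e^{a_j/(2\sqrt K)}R_{j+1}$. So the number of these quantizers is
\[
M_2=R_{r_0}\le2\sum_{j\ge r_0}a_j^2\,e^{(A_j-A_{r_0})/2}.
\]
Fix an integer $l\ge0$ and consider the indices $j\ge r_0$ with $A_j-A_{r_0}\ge l$. If there are any, (\ref{eqn_K}) at the first of them shows that their $a_j^2$ sum to at most $Ke^{-\sqrt q-l}$. Hence
\[
M_2\le2Ke^{-\sqrt q}\sum_{l\ge0}e^{(l+1)/2-l}\le9Ke^{-\sqrt q}\le4K/\sqrt q.
\]
Store them in an independent probing code of length $\lceil12K\rceil\ge4M_2$. The two codes together have length at most $18K$.\\

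\noindent\textbf{Precision.} Let $G$ refer to all the quantizers, and let $S_1,S_2$ refer to the two codes separately. By (\ref{eqn_hashed}) and (\ref{eqn_probe}), the concatenation satisfies
\[
-\psi'\ge G/2,\qquad\sigma\le13\sqrt G+E,\qquad\text{where }E=\sqrt{S_1/q}+\frac{4S_2}{\sqrt{12K}}.
\]
Let $s\in[j,j+1]$ with $a_j>0$. If $j<r_0$, the bounds on $M_1$ and $M_2$ give $E\le7\sqrt{K/q}\le7m_j/a_j$. If $j\ge r_0$, then $S_1=0$ and $S_2\le R_{j+1}$, so again $E\le7m_j/a_j$. By Lemma~\ref{lem_bins}, $G\ge m_j/14\ge a_j^2/14$. Therefore
\[
\frac1{a(s)}\le\frac{26}{\sqrt G}+\frac{14m_j}{a_jG}\le\frac{300}{a_j}.
\]
Concatenating $300^2$ independent copies meets all the targets.

\section{Proof of Theorem~\ref{thm_W}}\label{app_W}

\noindent\textbf{The order of growth.} Let $K_1$ be the value of $K$ when all $a_j=1$. When all $a_j=\alpha\ge1$, the value is $\alpha^2K_1$. A scheme whose precision is bounded below on $[0,L]$ can be repeated until that precision is at least $1$. So Theorem~\ref{thm_region} gives $W_q(L)=\Theta(K_1)$.

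Condition (\ref{eqn_K}) at $r=0$ gives $K_1\ge L$. At $r=L-1$ it gives $(L-1)/\sqrt{K_1}\le\sqrt q+\ln K_1$. Thus either $K_1>L^2$ or $K_1\ge(L-1)^2/(\sqrt q+2\ln L)^2$.

Conversely, $K=L+L^2/q$ satisfies (\ref{eqn_K}), since the exponent vanishes. So does $K=L^2/z^2$ with $z=\frac12\ln L$, since the right side is then at least $L^2z^{-2}e^{-z}\ge L^2e^{-2z}=L$. Taking the smaller of the two proves (\ref{eqn_order}).\\

\noindent\textbf{The sharp lower bound.} Suppose $k/a^2\le W$ on $[0,L]$. We may assume $W\le L^2$. Fix $0<\delta<1$ and let $s=(1-\delta)L$. By (\ref{eqn_A}), $k/\psi(s)\le28W/(\delta L)\le28L/\delta$. By (\ref{eqn_B}),
\[
\frac{(1-\delta)L}{\sqrt W}\le\frac{\ln(28L/\delta)}{(1-\delta)\sqrt{c_q}}+2\sqrt{q/\delta}.
\]
Let $L\to\infty$ with $q=o(\ln^2L)$, and then let $\delta\to0$.\\

\noindent\textbf{The sharp upper bound: choice of levels.} Fix $0<\delta<1$, and put
\[
\lambda=(1-\delta)\frac{\ln L}{L},\qquad J=\ln L,\qquad k=\lceil M\ln L\rceil,\qquad t_i=-J+\frac1\lambda\ln\frac{M}{M+1-i}.
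\]
The levels increase with $i$, and $S(s)\le\bar S:=Me^{-\lambda(s+J)}$. As $M\to\infty$, their empirical distribution converges to the density $\lambda e^{-\lambda(t+J)}$ on $t\ge-J$. Averages of $\kappa(s-t_i)$ and of $e^{-|s-t_i|/4}$ then converge uniformly for $s\in[0,L]$.

As $L\to\infty$ we have $\lambda J\to0$ and $\int_{-J}^J\kappa\to1$. So, choosing $M$ large enough for each $L$, we have uniformly in $s\in[0,L]$
\begin{align}\label{eqn_G}
G\ge(1-o(1))\lambda\bar S,\qquad G\le\sum_ie^{-|s-t_i|/4}=O(\lambda\bar S).
\end{align}
Moreover $M/k\to0$, and $\lambda k/\bar S=O(L^{-\delta}\ln^2L)\to0$. Hence $G=o(\bar S^2/k)$. By Lemma~\ref{lem_bins}, (\ref{eqn_zetasum}) and (\ref{eqn_sd}), for all $i$,
\begin{align}\label{eqn_small}
\Var(T)=o(\bar S^2/k),\qquad\max\Big\{\Var(\Delta_i),\ \sum_l\E\zeta_l^2\Big\}\le(1+o(1))\bar S^2/k.
\end{align}

\noindent\textbf{The sharp upper bound: labels.} Run the probing code with these levels, with one change. An item now writes a uniform label from $\{1,\dots,q-1\}$, which the seed draws independently for each item and position. Put $\theta=1-1/(q-1)$. For $q=2$ the code is unchanged and $\theta=0$.

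Let $X$ count the steps with $\xi_i=0$ in which the two arrays place the item at different positions. The number of positions occupied in both arrays by different items is
\[
F=(M-\Delta_M)-(M-T-X)=X+\sum_i\zeta_i.
\]
Given all placements, $H=2\Delta_M+\mathrm{Binomial}(F,\theta)$. Therefore, with $\bar H=(2-\theta)\Delta_M+\theta T+\theta X$,
\begin{align}\label{eqn_Hbar}
\psi=\E\bar H,\qquad\sigma^2=\Var(\bar H)+\theta(1-\theta)\,\E F.
\end{align}

We show that $X$ is negligible. Given the past, step $i$ contributes to $X$ with probability $(1-p_i)\varphi_i(\Delta_{i-1})$, where $\varphi_i(\Delta)=2\Delta/(k-i+1+\Delta)$. The function $\varphi_i$ is increasing, vanishes at $0$, and is $\frac2{k-M}$-Lipschitz. For $l<i$ we have $t_l\le t_i$, so Lemma~\ref{lem_bins} gives
\[
p_l(1-p_i)\le e^{-(s-t_l)_+/2-(t_i-s)_+/2}\le e^{-|s-t_l|/4}e^{-|s-t_i|/4}.
\]
Using $\Delta_{i-1}\le T_{i-1}$ and (\ref{eqn_G}),
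\[
\E X\le\frac2{k-M}\sum_{l<i}p_l(1-p_i)=O(\lambda^2\bar S^2/k)=o(\bar S^2/k).
\]
The difference $X-\sum_i(1-p_i)\varphi_i(\Delta_{i-1})$ is a sum of martingale differences, with variance at most $\E X$. So by (\ref{eqn_small}),
\[
\sd(X)\le\sqrt{\E X}+\frac{2M}{k-M}\max_i\sd(\Delta_i)=o(\bar S/\sqrt k).
\]
Finally, differentiate $\E X=\sum_l(1-p_l)\,\E\varphi_l(\Delta_{l-1})$ with respect to $p_i$. The terms with $l<i$ do not depend on $p_i$. Those with $l>i$ are nondecreasing in $p_i$, by (\ref{eqn_mono}). The term $l=i$ has derivative at least $-2M/(k-M)=-o(1)$.

Together with (\ref{eqn_infl}) and (\ref{eqn_G}), this gives $-\psi'\ge(2-o(1))\lambda\bar S$. By (\ref{eqn_small}), (\ref{eqn_Hbar}) and $\zeta_i\le\zeta_i^2$,
\[
\sigma^2\le\big[(2-\theta)^2+\theta(1-\theta)+o(1)\big]\frac{\bar S^2}{k}=(4c_q+o(1))\frac{\bar S^2}{k}.
\]
Thus $k/a^2\le(c_q+o(1))/\lambda^2$, uniformly in $q$ and in $s\in[0,L]$. Letting $\delta\to0$ proves (\ref{eqn_sharp}).

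\section{Proof of Theorem~\ref{thm_points}}\label{app_points}

\noindent\textbf{Part (i).} We use Freedman's inequality~\cite{Freedman}. Let a martingale $Y_0,\dots,Y_M$ have increments bounded by $2$ in absolute value, and let $\langle Y\rangle$ be the sum of their conditional variances. Then for $z,v>0$,
\[
\Prb\big(|Y_M-Y_0|\ge z,\ \langle Y\rangle\le v\big)\le2\exp\Big(-\frac{z^2}{2v+4z}\Big).
\]

Let $\lambda=\ln L/(2L)<1/5$ and $m=C_0\epsilon^{-2}\ln N$, where $C_0$ is a large constant. Place $m_j=\lceil me^{\lambda(L-j)}\rceil$ quantizers at level $j$, for $j=0,\dots,L$. Their number is $M\le3m\sqrt L/\lambda\le3m/\lambda^2$. Use the probing code of length $k=\lceil12m/\lambda^2\rceil$, which has the stated order.

Fix a pair at scale $s\in[0,L]$, and let $\bar m=me^{\lambda(L-s)}\ge m$. We have $m_{\lfloor s\rfloor}\ge\bar m$, and $\kappa\ge1/22$ on $[-2,2]$. So Lemma~\ref{lem_probe} gives $-\psi'\ge\bar m/44$ on $[s-1,s+1]$. Therefore
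\begin{align}\label{eqn_window}
|H-\psi(s)|<\epsilon\bar m/88\quad\Longrightarrow\quad\psi(s+\epsilon/2)<H<\psi(s-\epsilon/2).
\end{align}

Since $m_j\le2\bar me^{\lambda(s-j)}$, Lemma~\ref{lem_bins} gives $\Var(T)=O(\bar m)$ and $\E T\le\bar T/2$. Here $\bar T=C_1\bar m/\lambda$ for an absolute constant $C_1\ge1$. The Chernoff bound gives $\Prb(T>\bar T)\le e^{-\bar T/6}\le e^{-m/6}$. On the event $T\le\bar T$, inequalities (\ref{eqn_zeta}) and (\ref{eqn_condvar}) show that $Y_i=f_i(\Delta_i)$ has
\[
\langle Y\rangle\le2\Var(T)+\frac{2(2\bar T+1)\,\E T}{k-M}+\frac{4M\bar T^2}{(k-M)^2}=O(\bar m+\bar T^2/k)=O(\bar m^2/m).
\]
Apply Freedman's inequality with $z=\epsilon\bar m/176$. The hypothesis of (\ref{eqn_window}) then fails with probability at most $3e^{-c_1\epsilon^2m}$, for an absolute constant $c_1>0$. This is at most $N^{-3}$ when $C_0$ is large. Take a union bound over the pairs.

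The function $\psi$ is continuous and strictly decreasing. Define $\hat d(H)=2\exp(-\psi^{-1}(H))$, after clipping $H$ to $[\psi(L+1),\psi(-1)]$. Then (\ref{eqn_window}) gives the claim.\\

\noindent\textbf{Part (ii).} We use Alon's theorem~\cite{Alon}. Suppose a real $N_0\times N_0$ matrix has unit diagonal and off-diagonal entries of absolute value at most $\eta$, where $N_0^{-1/2}\le\eta<1/4$. Then its rank is at least $c_2\ln N_0/(\eta^2\ln(1/\eta))$, for an absolute constant $c_2>0$.

Put $\Lambda=L/\epsilon$, $R=\lfloor\Lambda/8\rfloor$, $N_0=\lceil\sqrt N\rceil\ge\Lambda^2$ and $d_i=e^{-4\epsilon i}$. The set $\mathcal X$ consists of the origin $o$ and of $R+1$ groups, indexed by $i=0,\dots,R$, which lie in mutually orthogonal subspaces. Group $i$ has a point $o_i$ and a set $\mathcal S_i$ of $N_0$ points. For distinct $u,v\in\mathcal S_i$ we require
\[
\|o-o_i\|^2=e^{-2\epsilon}d_i,\qquad\|o_i-u\|^2=e^{-\epsilon}d_i,\qquad\|u-v\|^2=d_i,\qquad\|u-o\|^2=e^{\epsilon}d_i.
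\]
To build such a group, take a triangle $o,o_i,z$ with $\|o-o_i\|^2$ as above, $\|o_i-z\|^2=(e^{-\epsilon}-\frac12)d_i$ and $\|z-o\|^2=(e^\epsilon-\frac12)d_i$. It exists because all three side lengths lie in $[0.6\sqrt{d_i},\sqrt{d_i}]$. Let $\mathcal S_i$ consist of the points $z+\sqrt{d_i/2}\,e_l$, where the $e_l$ are orthonormal and orthogonal to the triangle.

For large $\Lambda$ there are at most $N$ points. All squared distances lie in $[e^{-2\epsilon}d_R,\,2e^\epsilon]$, and the ratio of these endpoints is at most $2e^{0.3+L/2}\le e^L$. So a rescaled copy of $\mathcal X$ is admissible.

Take any map that ranks with accuracy $\epsilon$, and put $H_i=H(o,o_i)$. For $1\le i\le R$ and distinct $u,v\in\mathcal S_i$, apply the ranking condition at $o_i$, at $u$ (twice), and at $o$. This gives
\begin{align}\label{eqn_chain}
H_i<H(o_i,u)<H(u,v)<H(u,o)<H_{i-1}.
\end{align}

We may assume $k\le\Lambda^2\ln N_0$, since otherwise the claim holds. By (\ref{eqn_chain}), the codewords of $\mathcal S_R$ are distinct and lie in a Hamming ball of radius $H_{R-1}$. With $r=k/H_{R-1}\ge1$, the usual bound on the size of a ball gives
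\[
\ln N_0\le\frac kr\ln(er)\le\frac{2k}{\sqrt r}.
\]
Hence $H_0/H_{R-1}\le r\le4\Lambda^4$. For large $\Lambda$, some $1\le i\le R-1$ therefore satisfies
\[
\ln\frac{H_{i-1}}{H_i}\le\frac{\ln(4\Lambda^4)}{R-1}\le\eta:=\frac{40\ln\Lambda}{\Lambda}.
\]

Consider the matrix with entries $1-H(u,v)/H_{i-1}$, for $u,v\in\mathcal S_i$. It has unit diagonal, and by (\ref{eqn_chain}) its other entries lie in $[0,\eta]$. Its rank is at most $k+1$, because $H$ is an affine function of the inner product of the codewords written with symbols $\pm1$. For large $\Lambda$ we have $N_0^{-1/2}\le\eta<1/4$. Alon's theorem now gives $k+1=\Omega(\Lambda^2\ln N/\ln^3\Lambda)$, which proves (ii).

\end{document}
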